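# A Short Proof of the Equilibrium Theorem for Multi-agent Influence Games on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Christia et al. (2021) on the existence, uniqueness, learnability and polynomial-time computability of pure Nash equilibria in multi-agent influence games. The hypotheses of the theorem force all payoff functions to be affine with a common slope, so the network serves only to assign a value to each node. Uniqueness and convergence of no-regret learning then follow together from one algebraic identity, and the Cauchy–Schwarz inequality gives an explicit convex program for the equilibrium. The proof needs neither the theory of socially concave games nor a best-response oracle. It also shows that the equilibrium is unique unless the payoffs are constant.

## 1 Introduction

When several advertisers seed the same social network, the return on each one's spending depends on the spending of the others and on how opinions travel afterwards. Christia et al. (2021) model this competition using the opinion dynamics of DeGroot (1974) and Friedkin and Johnsen (1990). They show that the resulting game is tractable for any number of agents. Our aim is to explain this tractability as directly as possible.

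The model consists of a directed network on a node set $V$ with weights $w_{j,i}\ge 0$, and a set $K$ of at least two agents. Node $i$ has an internal belief $\mathbf s_{i,\cdot}$ in the probability simplex $\Delta^K$. Agent $k$ has a budget $B_k>0$ and chooses a strategy $\mathbf b_{\cdot,k}$ from
$$S_k=\Big\{\mathbf b_{\cdot,k}\in\mathbb R^V_{\ge0} : \sum_i b_{i,k}\le B_k\Big\}.$$
Spending changes the internal beliefs to
$$z^0_{i,k}=\frac{s_{i,k}+b_{i,k}}{1+\sum_{\ell}b_{i,\ell}},\tag{1}$$
after which the external beliefs evolve by
$$z^t_{i,k}=\frac{z^0_{i,k}+\sum_j w_{j,i}z^{t-1}_{j,k}}{1+\sum_j w_{j,i}}.\tag{2}$$
The utility of agent $k$ is $u_k(\mathbf b)=f_k(\mathbf z^\infty_{\cdot,k})$, for a given payoff function $f_k:[0,1]^V\to\mathbb R$.

**Theorem 1.1** (Christia et al. 2021). *Suppose that every $f_k$ is non-decreasing and convex, and that $\sum_k f_k(\mathbf z_{\cdot,k})=1$ for every belief matrix $\mathbf z\in(\Delta^K)^V$. Then:*

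1. *The game has a pure Nash equilibrium.*
2. *It has only one if every $f_k$ is continuous and strictly increasing and every $s_{i,k}$ is nonzero.*
3. *If all agents use no-regret learning in repeated play, their average strategies converge to a pure Nash equilibrium.*
4. *If the $f_k$ are linear, convex programming finds a pure Nash equilibrium in polynomial time.*

We prove somewhat more. Unless all the $f_k$ are constant, there is exactly one pure equilibrium $\mathbf b^*$, with none of the extra hypotheses of part 2. Moreover, every no-regret trajectory satisfies
$$\frac1T\sum_{t=1}^T\|\mathbf b^t-\mathbf b^*\|\to0,\tag{3}$$
which implies part 3.

Two points of interpretation apply to the original theorem as well. If all the $f_k$ are constant, then every profile is an equilibrium and every trajectory has zero regret. Part 3 can then only mean convergence to the set of equilibria, which is trivial. In part 4 the input is rational, but the equilibrium may be irrational (Section 4). As usual in convex programming, the output is therefore a profile at which no agent can gain more than $\varepsilon$, found in time polynomial in the input length and $\log(1/\varepsilon)$.

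Our starting observation is that convex functions with a constant sum must be affine. This gives a closed formula for the utilities. From it we compute the total gain of the agents when each one separately switches to its equilibrium strategy. The gain is a non-negative linear term plus a sum of squares, and it vanishes only at the equilibrium. Hence no other profile is stable, and no-regret learners can only rarely play far from the equilibrium.

**Additional Related Work.** The only earlier proof of Theorem 1.1 that we know is the original one. It carries convexity and concavity through the dynamics in three lemmas, and obtains parts 1 and 3 from the theorem of Even-Dar, Mansour, and Nadav (2009) on socially concave games. For parts 2 and 4 it analyzes a program with infinitely many constraints, whose separation oracle solves further convex programs. We use none of these steps. Our only outside tools are Brouwer's theorem and the ellipsoid method; the original also rests on a fixed-point theorem and on the ellipsoid method.

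Several of our ingredients are known. The linearity of the limiting beliefs is standard (Ahmadinejad et al. 2014), and Christia et al. write down our utility formula in their case study of two agents with linear payoffs. The formula describes a lottery Blotto game (Friedman 1958; Duffy and Matros 2015) with head starts. Masucci and Silva (2014) earlier connected network influence to Blotto games. Uniqueness in related contests has been proved by monotonicity arguments in the style of Rosen (1965); see Xu, Zenou, and Zhou (2022) and Maljkovic, Nilsson, and Geroliminis (2025).

The total gain function is due to Nikaidô and Isoda (1955). Testing play against deviations to an equilibrium is familiar from work on unique coarse correlated equilibria (Hart and Mas-Colell 2015; Sandomirskiy and Wincelberg 2026). Our existence step is the textbook projection argument (Kinderlehrer and Stampacchia 1980). Like Christia et al., and Cai et al. (2016) before them, we compute an equilibrium by minimizing a bound on the gains from deviation. Replacing the inner maximization by explicit dual variables is a general technique, developed systematically by Juditsky and Nemirovski (2021).

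## 2 Preliminaries

**Notation.** Let $S=\prod_k S_k$. We write $(\mathbf b'_{\cdot,k};\mathbf b_{\cdot,-k})$ for $\mathbf b$ with its $k$-th column replaced by that of $\mathbf b'$. Matrices carry the entrywise inner product and the Euclidean norm. For $\mathbf b\in S$, put
$$x_{i,k}=s_{i,k}+b_{i,k},\qquad r_{i,k}=\sum_{\ell\ne k}x_{i,\ell},\qquad X_i=x_{i,k}+r_{i,k}=1+\sum_\ell b_{i,\ell}\ge1 .$$
These are the stake of agent $k$ in node $i$, the stake of its rivals, and the total stake. For a profile $\mathbf b^*$ we write $x^*,r^*,X^*$. The *total gain* from separate deviations to $\mathbf b'$ is
$$\Phi(\mathbf b,\mathbf b')=\sum_k\big[u_k(\mathbf b'_{\cdot,k};\mathbf b_{\cdot,-k})-u_k(\mathbf b)\big].$$
The regret of agent $k$ along a trajectory $\mathbf b^1,\mathbf b^2,\dots$ is
$$R_k(T)=\max_{\mathbf b'_{\cdot,k}\in S_k}\sum_{t=1}^T\big[u_k(\mathbf b'_{\cdot,k};\mathbf b^t_{\cdot,-k})-u_k(\mathbf b^t)\big].$$
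The trajectory is *no-regret* if $\limsup_T R_k(T)/T\le0$ for every $k$.

**The Influence Process.** Equation (2) reads $\mathbf z^t_{\cdot,k}=D\mathbf z^0_{\cdot,k}+W\mathbf z^{t-1}_{\cdot,k}$, where $D$ is diagonal with positive diagonal entries, and $W$ is non-negative with row sums below $1$. Hence
$$\mathbf z^\infty_{\cdot,k}=P\mathbf z^0_{\cdot,k},\qquad P=(I-W)^{-1}D=\sum_{t\ge0}W^tD\ \ge\ D\quad\text{entrywise}.\tag{4}$$

**Two Standard Tools.** *Brouwer's theorem* says that a continuous map from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point.

We use the *ellipsoid method* in the following form (Grötschel, Lovász, and Schrijver 1988, Theorem 4.3.13). Let $C\subset\mathbb R^d$ be a compact convex set with a polynomial-time membership test, lying between given concentric balls of radii $\rho<R$. Let $F:\mathbb R^d\to\mathbb R$ be convex, computable in polynomial time, and $L$-Lipschitz within distance $1$ of $C$. Then a point of $C$ with $F\le\min_C F+\varepsilon$ can be found in time polynomial in the encoding length of these data and $\log(1/\varepsilon)$. (The book's formulation allows an error $\delta$ at the boundary of $C$. Contracting toward the center by the factor $1-\delta/\rho$ removes it, at a cost of $O(LR\delta/\rho)$.)

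## 3 Solving Multi-agent Games of Influence

The proof of Theorem 1.1 rests on two short lemmas. The first removes the network and the payoff functions from the problem. The second is the identity for the total gain.

**Lemma 3.1.** *Under the hypotheses of Theorem 1.1, there are constants $a_k$ and node values $v_i\ge0$ such that*
$$u_k(\mathbf b)=a_k+\sum_i v_i\,\frac{x_{i,k}}{x_{i,k}+r_{i,k}}.\tag{5}$$
*Moreover, $\mathbf v\neq\mathbf 0$ unless all the $f_k$ are constant.*

*Proof.* Fix $k\ne\ell$ and $\mathbf y\in[0,1]^V$. Apply the constant-sum condition to the belief matrix with column $k$ equal to $\mathbf y$, column $\ell$ equal to $\mathbf 1-\mathbf y$, and all other columns zero:
$$f_k(\mathbf y)=1-\sum_{j\ne k,\ell}f_j(\mathbf 0)-f_\ell(\mathbf 1-\mathbf y).$$
The left side is convex in $\mathbf y$ and the right side is concave, so both are affine. The same equation then shows that $f_k$ and $f_\ell$ have the same slope. Thus $f_k(\mathbf y)=a_k+\mathbf c^T\mathbf y$ for all $k$, and $\mathbf c\ge\mathbf 0$ by monotonicity. Now (1) and (4) give (5), with $\mathbf v=P^T\mathbf c\ge D\mathbf c$. □

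By (5), the marginal utility of spending on node $i$ is
$$g_{i,k}(\mathbf b)=\frac{\partial u_k}{\partial b_{i,k}}=\frac{v_i\,r_{i,k}}{X_i^2}\ge0 .$$
This is non-increasing in $b_{i,k}$ and independent of the spending on other nodes. So $u_k$ is concave in agent $k$'s own strategy.

**Lemma 3.2.** *For any two profiles $\mathbf b,\mathbf b^*\in S$,*
$$\Phi(\mathbf b,\mathbf b^*)=\langle \mathbf g(\mathbf b^*),\mathbf b^*-\mathbf b\rangle+\sum_{i,k}\frac{v_i\,x^*_{i,k}}{x^*_{i,k}+r_{i,k}}\left(\frac{r^*_{i,k}-r_{i,k}}{X_i^*}\right)^2.\tag{6}$$

*Proof.* Since the game is constant-sum, we may replace $u_k(\mathbf b)$ by $u_k(\mathbf b^*)$ in the sum defining $\Phi$. Fix $i,k$ and drop the indices. The number $x^*+r$ is a total stake in the profile $(\mathbf b^*_{\cdot,k};\mathbf b_{\cdot,-k})$, so it is at least $1$. Since $X^*-(x^*+r)=r^*-r$,
$$\frac{x^*}{x^*+r}-\frac{x^*}{X^*}=\frac{x^*(r^*-r)}{(X^*)^2}+\frac{x^*}{x^*+r}\left(\frac{r^*-r}{X^*}\right)^2 .$$
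Multiply by $v_i$ and sum over $i$ and $k$. The first terms on the right add up to the inner product in (6), because
$$\sum_k x^*_{i,k}(r^*_{i,k}-r_{i,k})=\sum_{k}\sum_{\ell\ne k}x^*_{i,k}(b^*_{i,\ell}-b_{i,\ell})=\sum_\ell r^*_{i,\ell}(b^*_{i,\ell}-b_{i,\ell}).\qquad\square$$

*Proof (of Theorem 1.1).* The constant case is trivial, so assume $\mathbf v\ne\mathbf 0$.

**(a) Existence.** Map each $\mathbf b\in S$ to the point of $S$ nearest to $\mathbf b+\mathbf g(\mathbf b)$. This map is continuous, so it has a fixed point $\mathbf b^*$. With $\mathbf g^*=\mathbf g(\mathbf b^*)$, the nearest-point condition says that
$$\langle\mathbf g^*,\mathbf b^*-\mathbf b\rangle\ge0\quad\text{for all }\mathbf b\in S.\tag{7}$$
Take $\mathbf b$ to differ from $\mathbf b^*$ only in column $k$. Concavity gives $u_k(\mathbf b)-u_k(\mathbf b^*)\le\langle\mathbf g^*,\mathbf b-\mathbf b^*\rangle\le0$. So $\mathbf b^*$ is a pure Nash equilibrium.

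**(b) Uniqueness and Learning.** By (6) and (7), $\Phi(\mathbf b,\mathbf b^*)\ge0$. We claim that
$$\Phi(\mathbf b,\mathbf b^*)>0\quad\text{for all }\mathbf b\ne\mathbf b^*.\tag{8}$$

Note that $g^*_{i,k}>0$ exactly when $v_i>0$ and $x^*_{i,\ell}>0$ for some $\ell\ne k$. Also, if column $k$ of $\mathbf g^*$ is nonzero, then in every maximizer of $\langle\mathbf g^*,\cdot\rangle$ over $S$,
$$\text{agent $k$ spends all of $B_k$, and only on nodes with $g^*_{i,k}>0$.}\tag{9}$$
In fact every column is nonzero. To see this, choose $i,\ell$ with $v_ix^*_{i,\ell}>0$. Then each column $k\ne\ell$ is nonzero. By (7) and (9), such an agent $k$ has a positive stake under $\mathbf b^*$ in a node of positive value, so column $\ell$ is nonzero too.

Now suppose that $\Phi(\mathbf b,\mathbf b^*)=0$ and $\mathbf h=\mathbf b-\mathbf b^*\ne\mathbf 0$. The inner product and all the summands in (6) vanish. In particular $\mathbf b$, like $\mathbf b^*$, maximizes $\langle\mathbf g^*,\cdot\rangle$, so by (9) the entries of $\mathbf h$ sum to zero. Hence some nonzero row $i$ of $\mathbf h$ has sum $H\ge0$, and this row has an entry $h_{i,k}>0$. By (9), $v_i>0$ and $x^*_{i,\ell}>0$ for some $\ell\ne k$. For each agent $j$ there are two cases:

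- If $x^*_{i,j}>0$, then (6) forces $r_{i,j}=r^*_{i,j}$, that is, $h_{i,j}=H$.
- If $x^*_{i,j}=0$, then $h_{i,j}=b_{i,j}\ge0$.

The row is therefore non-negative, and $H\ge h_{i,k}+h_{i,\ell}>H$. This contradiction proves (8).

Any pure Nash equilibrium $\mathbf b$ has $\Phi(\mathbf b,\mathbf b^*)\le0$, so it equals $\mathbf b^*$. This proves uniqueness.

For learning, fix $\delta>0$. By (8) and compactness, the continuous function $\Phi(\cdot,\mathbf b^*)$ is bounded away from zero where $\|\mathbf b-\mathbf b^*\|\ge\delta$. So there is $M>0$ with $\|\mathbf b-\mathbf b^*\|\le\delta+M\,\Phi(\mathbf b,\mathbf b^*)$ on all of $S$. Averaging along a trajectory gives
$$\frac1T\sum_{t=1}^T\|\mathbf b^t-\mathbf b^*\|\le\delta+\frac MT\sum_{t=1}^T\Phi(\mathbf b^t,\mathbf b^*)\le\delta+\frac MT\sum_kR_k(T).$$
For a no-regret trajectory, letting $T\to\infty$ and then $\delta\to0$ proves (3).

**(c) Computation.** Compute $\mathbf v=P^T\mathbf c$ from (4) by Gaussian elimination. Consider the following program in the variables $\mathbf b\in S$ and $\mathbf p,\mathbf m\in[0,1]^{V\times K}$:
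$$\begin{aligned}\text{minimize}\quad&F=\sum_{i,k}v_i\big(p_{i,k}^2+s_{i,k}m_{i,k}\big)+\sum_kB_k\max_i\,(v_im_{i,k})-\sum_iv_i\\ \text{subject to}\quad&(1-p_{i,k})^2\le m_{i,k}\,r_{i,k}\quad\text{for all }i,k.\end{aligned}\tag{10}$$
The objective is convex. So is the feasible set: each constraint says $p+\sqrt{mr}\ge1$, the geometric mean is concave, and $r$ is affine in $\mathbf b$.

At a feasible point, the Cauchy–Schwarz inequality gives, for each pair $i,k$ and every $y\ge0$,
$$(p^2+my)(y+r)\ge y\,(p+\sqrt{mr})^2\ge y.$$
Given $\mathbf b'\in S$, apply this with $y=s_{i,k}+b'_{i,k}$. By (5),
$$\Phi(\mathbf b,\mathbf b')\le\sum_{i,k}v_i\big(p_{i,k}^2+m_{i,k}(s_{i,k}+b'_{i,k})\big)-\sum_iv_i\le F.$$
Taking $\mathbf b'=\mathbf b$ shows that $F\ge0$. Changing a single column shows that no agent can gain more than $F$ by deviating from $\mathbf b$.

The value $0$ is attained. Take $\mathbf b=\mathbf b^*$, $p_{i,k}=x^*_{i,k}/X^*_i$ and $m_{i,k}=r^*_{i,k}/(X^*_i)^2$. This point is feasible, and $v_im_{i,k}=g^*_{i,k}$. By (9) and (7), $B_k\max_ig^*_{i,k}=\sum_ig^*_{i,k}b^*_{i,k}$. Since $m_{i,k}x^*_{i,k}=p_{i,k}(1-p_{i,k})$, we get
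$$F=\sum_{i,k}v_i\big(p_{i,k}^2+m_{i,k}x^*_{i,k}\big)-\sum_iv_i=\sum_{i,k}v_ip_{i,k}-\sum_iv_i=0.$$
Thus an optimal solution of (10) gives the equilibrium, and an $\varepsilon$-optimal solution gives a profile at which no agent can gain more than $\varepsilon$.

It remains to check the hypotheses of the ellipsoid method. Let $\beta=\min(1,\min_kB_k)/(2|V|)$. The feasible set contains the cube given by $b_{i,k}\in[\beta,2\beta]$ and $p_{i,k},m_{i,k}\in[1-\beta,1]$, since there $(1-p)^2\le\beta^2\le(1-\beta)\beta\le mr$. All feasible coordinates lie between $0$ and $\max(1,\max_kB_k)$. The constraints and objective are explicit and piecewise quadratic, so they can be evaluated exactly in polynomial time, and $F$ has a Lipschitz bound of polynomial bit length near the feasible set. □

The equality analysis in (b) is needed only because we allow zero beliefs and zero node values. Under the hypotheses of part 2, every $v_ix^*_{i,k}$ is positive. Then $\Phi(\mathbf b,\mathbf b^*)=0$ gives $\mathbf r=\mathbf r^*$ at once, summing over $k$ gives $X_i=X_i^*$, and so $\mathbf b=\mathbf b^*$.

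## 4 Case Study: A Two-agent Game

A small example shows why part 4 is stated with an accuracy $\varepsilon$. Take two agents and two isolated nodes, with $f_k(\mathbf y)=(y_1+y_2)/2$ and $\mathbf s$ the identity matrix. Let $B_1=3/2$ and $B_2=1/2$, and consider
$$\mathbf b_{\cdot,1}=\big(4\sqrt2-\tfrac{11}2,\ 7-4\sqrt2\big),\qquad\mathbf b_{\cdot,2}=\big(\tfrac12,\ 0\big).$$
Here $X_2=\sqrt2\,X_1$, from which $g_{1,1}=g_{2,1}$ and $g_{1,2}>g_{2,2}$. Each agent spends its whole budget where its marginal utility is largest, so (7) holds. By Section 3, this irrational profile is the only pure equilibrium, even though two of the initial beliefs are zero.

## 5 Conclusions & Future Research

Convex constant-sum influence games are lottery contests in which all agents assign the same values to the nodes. In this form, one identity accounts for uniqueness and learning, and a convex program with $3|V||K|$ variables finds the equilibrium. Lemma 3.1 also shows that the linearity assumption in part 4 costs nothing, since every admissible payoff is linear up to an additive constant. A theory covering nonlinear payoffs would therefore have to relax either convexity or the constant-sum condition.

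## References

Ahmadinejad, A.; Dehghani, S.; Hajiaghayi, M.; Mahini, H.; Seddighin, S.; and Yazdanbod, S. 2014. How effectively can we form opinions? In *WWW*.

Cai, Y.; Candogan, O.; Daskalakis, C.; and Papadimitriou, C. 2016. Zero-sum polymatrix games: A generalization of minmax. *Mathematics of Operations Research* 41(2): 648–655.

Christia, F.; Curry, M.; Daskalakis, C.; Demaine, E.; Dickerson, J. P.; Hajiaghayi, M.; Hesterberg, A.; Knittel, M.; and Milliff, A. 2021. Scalable equilibrium computation in multi-agent influence games on networks. In *AAAI*.

DeGroot, M. H. 1974. Reaching a consensus. *Journal of the American Statistical Association* 69(345): 118–121.

Duffy, J.; and Matros, A. 2015. Stochastic asymmetric Blotto games: Some new results. *Economics Letters* 134: 4–8.

Even-Dar, E.; Mansour, Y.; and Nadav, U. 2009. On the convergence of regret minimization dynamics in concave games. In *STOC*, 523–532.

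Friedkin, N. E.; and Johnsen, E. C. 1990. Social influence and opinions. *Journal of Mathematical Sociology* 15(3-4): 193–206.

Friedman, L. 1958. Game-theory models in the allocation of advertising expenditures. *Operations Research* 6(5): 699–709.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hart, S.; and Mas-Colell, A. 2015. Markets, correlation, and regret-matching. *Games and Economic Behavior* 93: 42–58.

Juditsky, A.; and Nemirovski, A. 2021. On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. arXiv:2102.01002.

Kinderlehrer, D.; and Stampacchia, G. 1980. *An Introduction to Variational Inequalities and Their Applications*. Academic Press.

Maljkovic, M.; Nilsson, G.; and Geroliminis, N. 2025. Resource-splitting games with Tullock-based lossy contests. arXiv:2507.13853.

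Masucci, A. M.; and Silva, A. 2014. Strategic resource allocation for competitive influence in social networks. arXiv:1402.5388.

Nikaidô, H.; and Isoda, K. 1955. Note on non-cooperative convex games. *Pacific Journal of Mathematics* 5: 807–815.

Rosen, J. B. 1965. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33(3): 520–534.

Sandomirskiy, F.; and Wincelberg, B. 2026. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470.

Xu, J.; Zenou, Y.; and Zhou, J. 2022. Equilibrium characterization and shock propagation in conflict networks. *Journal of Economic Theory* 206: 105571.
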